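\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Bad}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the Failure of the Regularity Condition for Converse Duality in Evenly Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
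\maketitle

\textbf{Abstract.} Fajardo, Grad and Vidal obtained converse duality by asking the projected epigraph of the perturbation function to be evenly convex and functionally representable, instead of closed. We show how completely even convexity alone can fail. On every separable Banach space containing $c_0$ we construct a single supercoercive convex function, bounded on bounded sets, whose projected epigraph is not evenly convex for any nontrivial linear equality or conic constraint with values in a reflexive space, whichever continuous linear functional is added to it. With functions of this kind, the same failure for a residual set of functionals, depending on the constraint, is possible exactly in the separable spaces without the Radon--Nikod\'ym property. Failure for all such equality constraints, with no functional added, is possible exactly in the nonreflexive separable spaces. When the constraint operator is onto, each of these failures comes with strong duality for every right-hand side and with loss of converse duality for some.

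\section{Introduction}

In the perturbational theory of duality \cite{R1970}, a problem $\inf_x\Phi(x,0)$ is studied through a function $\Phi$ on a product $X\times Y$. The existence of primal solutions is governed by the \emph{projected epigraph} ${\Pr}_{Y\times\R}(\epi\Phi)$. If this set is closed and convex, then a problem of finite value has a solution and no duality gap. This situation is called \emph{converse duality}; see \cite{BW2006} for Fenchel duality. Fajardo, Grad and Vidal \cite{FGV} studied it with the $c$-conjugation scheme of \cite{MLVP2011} and replaced closedness by a weaker condition, denoted $(\overline{{\rm C}5})$. It asks the projected epigraph to be \emph{evenly convex} in the sense of Fenchel \cite{F1952}, that is, an intersection of open halfspaces, and to contain the graph of its lower envelope.

The first half of this condition looks mild. It holds for open convex sets as well as for closed ones. It also holds whenever the value function is finite and strictly convex on $\R^m$, whether or not solutions exist. Projections are known to destroy even convexity in particular cases \cite{KMZ2007}, but one might hope to avoid such cases by choosing other constraints, or by tilting the objective with a linear functional.

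The purpose of this paper is to find out when this hope is unfounded. We consider
\begin{equation}\label{eq:Phi}
\Phi(x,y)=f(x)-\ip{x}{x^*}+g(Ax+y),
\end{equation}
where $f$ is a supercoercive convex function on a Banach space $X$ that is bounded on bounded sets, $x^*\in X^*$ is a \emph{tilt}, $A$ is a bounded linear operator into a reflexive space, and $g$ is proper, convex and lower semicontinuous. The pairs $(A,g)$ that we call \emph{admissible} (Definition~\ref{def:adm}) include all nontrivial equality and conic constraints, least squares terms with $A\ne0$, and all non-Lipschitz $g$ on $\R^m$ with $A$ onto. For separable $X$ we prove that there is a single $f$ whose projected epigraph fails to be evenly convex
\begin{enumerate}
\item[(a)] for every nonzero equality constraint and the tilt $x^*=0$, if and only if $X$ is not reflexive (Theorem~\ref{th:refl});
\item[(b)] for every admissible pair and a residual set of tilts depending on the pair, if and only if $X$ lacks the Radon--Nikod\'ym property (Theorem~\ref{th:rnp});
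\item[(c)] for every admissible pair and every tilt, if $X$ contains $c_0$ (Theorem~\ref{th:c0}).
\end{enumerate}
Statement (c) is the main result. Its hypothesis is necessary when $X$ has an unconditional basis (Corollary~\ref{cor:unc}), and we do not know whether it is necessary in general.

The closest earlier work concerns proximinality. Read \cite{Read} renormed $c_0$ so that no subspace of finite codimension $m\geq2$ is proximinal. Rmoutil \cite{Rm} showed that the norm-attaining functionals of this space contain no plane. Kadets, L\'opez, Mart\'in and Werner \cite{KLMW} extended both results to a class including all separable spaces containing $c_0$, and Mart\'in \cite{Mar} constructed a norm whose norm-attaining functionals contain no nontrivial cone. These theorems give non-closed projected epigraphs for large families of constraints. If Read's norm itself is the objective, $x^*=0$ and there are $m\geq2$ independent equality constraints, the projected epigraph is a non-closed cone containing its vertex, so it is not evenly convex either. However, no increasing convex function of an equivalent norm can satisfy (a) or (c), since a single norm-attaining constraint gives a closed set. The square of Read's norm even has evenly convex projected epigraphs for all tilts and all finite systems of independent equality constraints. Indeed, its bidual is strictly convex \cite{KLM}, and hence so are its value functions.

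To destroy even convexity we need solvable and unsolvable problems that share a Lagrange multiplier. Our construction produces them by alternating, along every half-line of $X^*$, two kinds of pieces in the conjugate of $f$. It uses two known ingredients, which we reprove in the form needed. One is a pair of convex sets without common support functionals, an idea going back to Edelstein and Thompson \cite{ET}; see also \cite{BJM}. The other is a category theorem of Bourgain and Stegall; see \cite[Sect.~3.5]{Bou}.

The paper is organized as follows. Section~\ref{se2} fixes the notation and recalls the results we use. Section~\ref{se3} gives a criterion for the failure of even convexity, relates this failure to converse duality and proves (a). Section~\ref{se4} contains the main construction and the proof of (c). Section~\ref{se5} proves (b), and Section~\ref{se6} discusses the hypotheses and what remains open.

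\section{Preliminaries}\label{se2}

Throughout, $X\neq\{0\}$ is a real Banach space with closed unit ball $B_X$, regarded as a subspace of $X^{**}$. We write $h^*$ for the Fenchel conjugate of a function $h$, $\partial h$ for its convex subdifferential, $\ran\partial h$ for the set of all its subgradients, and $\delta_D$ for the indicator function of a set $D$. A subset of $X^*$ is \emph{residual} if its complement is meager in the norm topology.

A set is \emph{evenly convex}, or e-convex, if it is an intersection of open halfspaces, and a function is e-convex if its epigraph is. Closed convex sets and lower semicontinuous (lsc) convex functions are e-convex. We need the following well-known property.

\begin{lemma}\label{lem:segment}
If $P$ is e-convex, $\omega_0\in P$ and $\omega_1\in\cl P$, then $(1-\lambda)\omega_0+\lambda\omega_1\in P$ for $0\leq\lambda<1$.
\end{lemma}
\begin{proof}
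If an open halfspace $\{\ell<\beta\}$ contains $P$, then $\ell(\omega_0)<\beta$ and $\ell(\omega_1)\leq\beta$.
\end{proof}

Let $\Phi$ be a proper e-convex function on $X\times Y$, with value function $p(y)=\inf_x\Phi(x,y)$. For $y^*,v^*\in Y^*$ and $\alpha\in\R$, the $c$-conjugate $p^c(y^*,v^*,\alpha)$ equals $p^*(y^*)$ if $\ip{y}{v^*}<\alpha$ for all $y\in\dom p$, and $+\infty$ otherwise. The primal and dual problems of \cite{FGV} are
\[
(GP)\quad\inf_{x\in X}\Phi(x,0),\qquad\qquad
(GD_c)\quad\sup_{y^*,v^*\in Y^*,\ \alpha>0}\{-p^c(y^*,v^*,\alpha)\}.
\]
Strong duality means that their values agree and $(GD_c)$ is solvable. Converse duality means that their values agree and $(GP)$ is solvable. The condition for converse duality in \cite[Prop.~3.1]{FGV} is
\begin{equation}\label{eq:C5}\tag{$\overline{{\rm C}5}$}
{\Pr}_{Y\times\R}(\epi\Phi)\text{ is e-convex and functionally representable},
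\end{equation}
where the second requirement says that the set contains $(y,p(y))$ whenever $p(y)$ is finite. Both requirements hold if the set is closed.

For a continuous convex function $G$ on $X^*$, the subdifferential $\partial G(z^*)$ is a nonempty subset of $X^{**}$, and the directional derivative $G'(z^*;a^*)$ is the maximum of $a^*$ on it. We use the usual sum and maximum rules for such functions \cite{Z2002}. Given a nonempty bounded closed convex set $D\subseteq X$, let $\sigma_D(z^*)=\sup_{x\in D}\ip{x}{z^*}$, and let $S(D)$ be the set of all $z^*\in X^*$ for which this supremum is attained. The set $\partial\sigma_D(z^*)$ consists of the maximizers of $z^*$ on the weak$^*$ closure of $D$ in $X^{**}$. Hence
\begin{equation}\label{eq:support}
\partial\sigma_D(z^*)\cap X\neq\emptyset\iff z^*\in S(D),
\end{equation}
and $\partial\sigma_D(z^*)\subseteq X$ if $D$ is compact.

When $X$ is separable we fix a dense sequence $(v_n)_{n\geq1}$ in $B_X$ and put
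\begin{equation}\label{eq:L}
L=\cl\conv\{\pm v_n/n:n\geq1\}.
\end{equation}
This is a compact symmetric convex subset of $B_X$, and $\sigma_L(z^*)>0$ for all $z^*\neq0$.

A \emph{slice} of $D$ is a set $\{x\in D:\ip{x}{z^*}>\sigma_D(z^*)-\varepsilon\}$ with $\varepsilon>0$, and $D$ is \emph{dentable} if it has slices of arbitrarily small diameter. The space $X$ has the \emph{Radon--Nikod\'ym property} (RNP) if all its nonempty bounded closed convex sets are dentable. It suffices to test separable sets \cite{Bou,DU}. The next result is Collier's theorem \cite{Col}, combined with the description of Fr\'echet differentiability of conjugates in \cite{AR}.

\begin{theorem}\label{th:collier}
Let $X$ have the RNP, and let $h$ be a proper lsc convex function on $X$ whose conjugate is finite everywhere. Then, for a residual set of $x^*\in X^*$, every minimizing sequence of $h-x^*$ converges in norm.
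\end{theorem}

\section{Hidden kinks and converse duality}\label{se3}

Let $\F(X)$ be the class of convex functions $f:X\to\R$ that are bounded on bounded sets and supercoercive, that is, $f(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$. For such a function, both $f$ and $f^*$ are finite and continuous.

By a \emph{pair} $(A,g)$ we always mean a bounded linear operator $A$ from $X$ into a reflexive Banach space $Y$, together with a proper lsc convex function $g$ on $Y$. For $f\in\F(X)$ the function $\Phi$ in \eqref{eq:Phi} is then proper, lsc and convex, hence e-convex. We write
\[
P(x^*)={\Pr}_{Y\times\R}(\epi\Phi),\qquad
\Bad(f,A,g)=\{x^*\in X^*:P(x^*)\text{ is not e-convex}\}.
\]
Thus \eqref{eq:C5} fails for every tilt in $\Bad(f,A,g)$.

\begin{definition}\label{def:adm}
A pair $(A,g)$ is \emph{admissible} if $\ran\partial g$ contains a half-line $\{u_0+\tau d:\tau\geq0\}$ with $A^*d\neq0$.
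\end{definition}

\begin{example}
The following pairs are admissible.
\begin{enumerate}
\item[i)] $g=\delta_K$, where $K$ is a closed convex cone and $A(X)\not\subseteq K$. Here $\partial g(0)$ is the polar cone of $K$, and $A^*$ cannot vanish on it, by the bipolar theorem. The case $K=\{0\}$, $A\neq0$ is that of equality constraints.
\item[ii)] $g$ is supercoercive, for instance $g=\|\cdot\|^2$, and $A\neq0$. By reflexivity, $\ran\partial g=Y^*$.
\item[iii)] $Y=\R^m$, $A$ is onto, and $g$ is not a finite Lipschitz function. Then $\dom g^*$ is unbounded, so its relative interior contains a half-line, and this relative interior lies in $\ran\partial g$; see \cite[Cor.~13.3.3, Ths.~8.3, 8.4, 23.4, 23.5]{R1970}.
\end{enumerate}
\end{example}

We first record what the failure of even convexity means for duality.

\begin{proposition}\label{prop:duality}
Let $f\in\F(X)$, let $(A,g)$ be a pair with $A$ onto, and let $x^*\in\Bad(f,A,g)$. Then the problems $(GP)$ and $(GD_c)$ associated with $(x,y)\mapsto\Phi(x,y+b)$ satisfy strong duality for every $b\in Y$, while converse duality fails for some $b\in Y$.
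\end{proposition}
\begin{proof}
Since $g$ has a continuous affine minorant and $f^*$ is finite, $p>-\infty$. Fix $w\in\dom g$. By the open mapping theorem, $Ax=w-y$ has a solution of norm at most a constant times $\|w-y\|$. Hence $p$ is bounded above on bounded sets, so it is continuous and everywhere subdifferentiable. If $u\in\partial p(b)$, the point $(u,0,1)$ gives the dual objective the primal value $p(b)$, which proves strong duality. If the primal problem were solvable for every $b$, then $P(x^*)=\epi p$ would be closed, and therefore e-convex.
\end{proof}

For $f\in\F(X)$ and $z^*\in X^*$, let $M(z^*)=\partial f^*(z^*)\cap X$. This is the set of minimizers of $f-z^*$.

\begin{definition}
The function $f$ has a \emph{hidden kink} at $z^*$ in the direction $a^*\in X^*$ if
\[
M(z^*)\neq\emptyset\qquad\text{and}\qquad\sup_{x\in M(z^*)}\ip{x}{a^*}<(f^*)'(z^*;a^*).
\]
\end{definition}

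In other words, $f^*$ has a subgradient in $X$ at $z^*$, but its slope in the direction $a^*$ is realized only by subgradients outside $X$, with a positive margin.

\begin{lemma}\label{lem:kink}
Let $f\in\F(X)$, let $(A,g)$ be a pair, and let $u\in\ran\partial g$ and $d\in Y^*$ satisfy $u+d\in\dom g^*$. If $f$ has a hidden kink at $z^*=x^*-A^*u$ in the direction $a^*=-A^*d$, then $x^*\in\Bad(f,A,g)$.
\end{lemma}
\begin{proof}
Write $P=P(x^*)$ and $W=\{w\in Y:u\in\partial g(w)\}\neq\emptyset$, and put
\[
\mu=\sup_{x\in M(z^*)}\ip{x}{a^*},\qquad \nu=\sup_{w\in W}\ip{w}{d},\qquad\gamma=(f^*)'(z^*;a^*).
\]
Then $\mu<\gamma$ and $\nu\leq g^*(u+d)-g^*(u)<+\infty$. If $\Phi(x,y)\leq r$ and $w=Ax+y$, then
\begin{equation}\label{eq:FY}
\ip{y}{u}-r\leq\big[\ip{x}{z^*}-f(x)\big]+\big[\ip{w}{u}-g(w)\big]\leq f^*(z^*)+g^*(u).
\end{equation}
The first inequality is an equality exactly when $r=\Phi(x,y)$, and the second exactly when $x\in M(z^*)$ and $w\in W$. Consequently the hyperplane
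\[
H=\{(y,r):\ip{y}{u}-r=f^*(z^*)+g^*(u)\}
\]
meets $P$. Moreover, since $\ip{y}{d}=\ip{x}{a^*}+\ip{w}{d}$,
\begin{equation}\label{eq:face}
\ip{y}{d}\leq\mu+\nu\qquad\text{for all }(y,r)\in P\cap H.
\end{equation}

Next we find a point of $(\cl P)\cap H$ that violates this inequality. Choose $x_n\in X$ with
\[
\ip{x_n}{z^*+a^*/n}-f(x_n)\geq f^*(z^*+a^*/n)-n^{-2}\geq f^*(z^*)+\gamma/n-n^{-2}.
\]
The sequence $(x_n)$ is bounded, because $f$ is supercoercive. Comparing with $\ip{x_n}{z^*}-f(x_n)\leq f^*(z^*)$, we obtain
\[
\ip{x_n}{a^*}\geq\gamma-1/n,\qquad\ip{x_n}{z^*}-f(x_n)\to f^*(z^*).
\]
Take $w\in W$ with $\gamma+\ip{w}{d}>\mu+\nu$ and let $y_n=w-Ax_n$. The points $(y_n,\Phi(x_n,y_n))$ form a bounded sequence in $P$. As $Y$ is reflexive, they have a weak cluster point $\omega_1=(\bar y,\bar r)$, which lies in $\cl P$ because $P$ is convex. By \eqref{eq:FY} we have $\omega_1\in H$, and $\ip{\bar y}{d}\geq\gamma+\ip{w}{d}>\mu+\nu$.

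Let $\omega_0\in P\cap H$. For $\lambda<1$ close to $1$, the point $(1-\lambda)\omega_0+\lambda\omega_1$ lies in $H$ and violates the inequality in \eqref{eq:face}, so it is not in $P$. By Lemma~\ref{lem:segment}, $P$ is not e-convex.
\end{proof}

If the tilt is fixed, hidden kinks at one point suffice for all equality constraints.

\begin{theorem}\label{th:refl}
If $X$ is reflexive, then \eqref{eq:C5} holds for every $f\in\F(X)$, every pair and every tilt. If $X$ is separable and not reflexive, then there is $f\in\F(X)$ such that $0\in\Bad(f,A,\delta_{\{0\}})$ for every nonzero bounded linear operator $A$ from $X$ into a reflexive space.
\end{theorem}
\begin{proof}
Let $X$ be reflexive, $(y_n,r_n)\to(y,r)$ and $\Phi(x_n,y_n)\leq r_n$. Since $g$ has a continuous affine minorant and $f$ is supercoercive, $(x_n)$ is bounded. A weak cluster point $x$ of it satisfies $\Phi(x,y)\leq r$, by weak lower semicontinuity. Thus $P(x^*)$ is closed.

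Now let $X$ be separable and not reflexive. By James's theorem \cite{J}, some $e^*\in X^*$ of norm one does not attain its norm. The sets $K_n=\{x\in B_X:\ip{x}{e^*}\geq1-1/n\}$ are nonempty, closed, convex and decreasing, with empty intersection. With $L$ from \eqref{eq:L}, define decreasing convex subsets of $2B_X$ by
\[
E_n=\{\lambda(k+l):0\leq\lambda\leq1,\ k\in K_n,\ l\in L\}.
\]
If points $\lambda_i(k_i+l_i)$ of this form converge to some $x\neq0$, then along a subsequence $\lambda_i\to\lambda>0$, $l_i\to l\in L$, and so $k_i\to x/\lambda-l$. This shows both that each $E_n$ is closed and that $\bigcap_nE_n=\{0\}$. Put
\[
f(x)=\sum_{n\geq1}2^{-n}\dist(x,E_n)^2 .
\]
Then $\max\{\|x\|-2,0\}^2\leq f(x)\leq\|x\|^2$, so $f\in\F(X)$. Furthermore $M(0)=\{0\}$ and $f^*(0)=0$.

On $E_n$ we have $f\leq2^{2-n}$, and $E_n$ contains a translate of $L$. Hence, for $a^*\neq0$ and $\tau>0$,
\[
f^*(\tau a^*)+f^*(-\tau a^*)\geq\tau\sigma_{E_n}(a^*)+\tau\sigma_{E_n}(-a^*)-2^{3-n}\geq2\tau\sigma_L(a^*)-2^{3-n}.
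\]
Letting $n\to\infty$, dividing by $\tau$ and letting $\tau\downarrow0$, we get $(f^*)'(0;a^*)+(f^*)'(0;-a^*)>0$. So $f$ has a hidden kink at $0$ in one of the directions $\pm a^*$. Given $A\neq0$, choose $d$ with $A^*d\neq0$ and apply Lemma~\ref{lem:kink} with $u=0$ and with $d$ or $-d$.
\end{proof}

\section{Hidden kinks on half-lines}\label{se4}

\subsection{A general construction}\label{se41}

Let $X$ be any Banach space, let $L\subseteq B_X$ be a nonempty compact symmetric convex set, and write $t=\sigma_L$. This is a seminorm on $X^*$ with $t\leq\|\cdot\|$. For odd $k\geq1$, let $D_k$ be a nonempty closed convex subset of $B_X$, to be chosen later. For even $k\geq0$, let $D_k=\{0\}$. Define
\begin{align*}
G_k(z^*)&=k\,t(z^*)+2^{-k}\sigma_{D_k}(z^*)-\tfrac12k^2,\\
G(z^*)&=\max\Big\{\tfrac23\|z^*\|^{3/2},\ \sup_{k\geq0}G_k(z^*)\Big\},
\end{align*}
and
\begin{equation}\label{eq:f}
f(x)=\sup_{z^*\in X^*}\{\ip{x}{z^*}-G(z^*)\}.
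\end{equation}
The function $G$ is convex and weak$^*$ lsc, and $\frac23\|z^*\|^{3/2}\leq G(z^*)\leq\frac12\|z^*\|^2+\|z^*\|$. Therefore $f^*=G$ and
\[
\tfrac12\max\{\|x\|-1,0\}^2\leq f(x)\leq\tfrac13\|x\|^3 .
\]
In particular, $f\in\F(X)$.

For even $k$, consider the continuous sublinear function $\rho_k=t+2^{-k-1}\sigma_{D_{k+1}}$. It satisfies
\begin{equation}\label{eq:step}
G_{k+1}=G_k+\rho_k-\big(k+\tfrac12\big).
\end{equation}
Let $b^*,a^*\in X^*$ be such that
\begin{equation}\label{eq:defined}
\rho_k(b^*)<k+\tfrac12\qquad\text{and}\qquad\rho_k(a^*)>0 .
\end{equation}
The convex function $\tau\mapsto\rho_k(b^*+\tau a^*)$ on $[0,\infty)$ then starts below $k+\frac12$ and tends to $+\infty$. So it takes the value $k+\frac12$ at a unique $\tau_k>0$. It is smaller before $\tau_k$ and larger after $\tau_k$, and its right derivative at $\tau_k$ is positive. We call $z_k^*=b^*+\tau_ka^*$ the \emph{$k$-th crossing point} of the half-line $b^*+\R_+a^*$.

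\begin{proposition}\label{prop:cross}
Let $b^*,a^*\in X^*$ with $t(a^*)>0$. For all sufficiently large even $k$, the crossing point $z_k^*$ is defined, $\|z_k^*\|>k$, and the following holds: if $z_k^*\notin S(D_{k+1})$, then the function \eqref{eq:f} has a hidden kink at $z_k^*$ in the direction $a^*$.
\end{proposition}
\begin{proof}
Since $|\rho_k-t|\leq2^{-k-1}\|\cdot\|$, condition \eqref{eq:defined} holds for large even $k$. Since $t(b^*+\tau a^*)\geq\tau t(a^*)-t(b^*)$, there is $\kappa>0$ such that $\|z^*\|\leq\kappa(1+t(z^*))$ on the half-line. Writing $t_k=t(z_k^*)$, we get
\[
\big|t_k-k-\tfrac12\big|\leq2^{-k-1}\kappa(1+t_k).
\]
For large $k$ this gives first $t_k\leq2k+2$, and then
\begin{equation}\label{eq:tk}
k+\tfrac14\leq t_k\leq k+\tfrac34,\qquad k<\|z_k^*\|\leq\kappa(k+2).
\end{equation}

We claim that, for large $k$, only $G_k$ and $G_{k+1}$ are active at $z_k^*$. From $G_j=\frac12t^2-\frac12(t-j)^2+2^{-j}\sigma_{D_j}$ and \eqref{eq:tk},
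\[
G_k(z_k^*)-G_j(z_k^*)\geq\tfrac12(t_k-j)^2-\tfrac9{32}-2^{-j}\kappa(k+2).
\]
If $j\geq k/2$ and $j\notin\{k,k+1\}$, then $|t_k-j|\geq\frac54$, and the right-hand side is at least $\frac12-2^{-k/2}\kappa(k+2)$. If $j<k/2$, it is at least $\frac18k^2-\frac9{32}-\kappa(k+2)$. Both bounds are positive for large $k$. Also, $G_k(z_k^*)\geq\frac12k^2>\frac23\|z_k^*\|^{3/2}$ for large $k$. This proves the claim.

Each $G_j$ is continuous, and $G_j\to-\infty$ uniformly on bounded sets as $j\to\infty$. By the claim and \eqref{eq:step}, we therefore have
\[
G=k\,t-\tfrac12k^2+\max\big\{0,\ \rho_k-k-\tfrac12\big\}
\]
on a norm neighbourhood of $z_k^*$. As $\rho_k(z_k^*)=k+\frac12$, it follows that
\[
\partial G(z_k^*)=k\,\partial t(z_k^*)+\{\lambda\xi:0\leq\lambda\leq1,\ \xi\in\partial\rho_k(z_k^*)\}.
\]
Here $\partial t(z_k^*)\subseteq X$, because $L$ is compact. Suppose that $z_k^*\notin S(D_{k+1})$. By \eqref{eq:support}, the set $\partial\rho_k(z_k^*)=\partial t(z_k^*)+2^{-k-1}\partial\sigma_{D_{k+1}}(z_k^*)$ is disjoint from $X$. Only $\lambda=0$ can then give points of $X$, so $M(z_k^*)=k\,\partial t(z_k^*)\neq\emptyset$. Finally, $\rho_k'(z_k^*;a^*)>0$ yields
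\[
\sup_{x\in M(z_k^*)}\ip{x}{a^*}=k\,t'(z_k^*;a^*)<k\,t'(z_k^*;a^*)+\rho_k'(z_k^*;a^*)=G'(z_k^*;a^*).\qedhere
\]
\end{proof}

\subsection{Spaces containing $c_0$}

It remains to choose the sets $D_k$ so that every half-line has crossing points $z_k^*\notin S(D_{k+1})$ with $k$ arbitrarily large. Two sets suffice. The following lemma is a variant of the constructions in \cite{ET,BJM}.

\begin{lemma}\label{lem:two}
Let $X$ be separable and contain an isomorphic copy of $c_0$. Then there are nonempty closed convex sets $C_1,C_2\subseteq B_X$ such that $S(C_1)$ and $S(C_2)$ are linear subspaces of $X^*$ with $S(C_1)\cap S(C_2)=\{0\}$.
\end{lemma}
\begin{proof}
Take a bounded linear map $J_1:c_0\to X$ with $\|J_1s\|\geq\|s\|_\infty$, and define
\[
J_2s=J_1s+\sum_{n\geq1}2^{-n-1}s_nv_n,
\]
where $(v_n)$ is dense in $B_X$. Then $\|J_2s\|\geq\frac12\|s\|_\infty$, so both sets $C_i=\|J_i\|^{-1}J_i(B_{c_0})$ are closed. An element of $\ell_1$ attains its supremum on $B_{c_0}$ exactly when it has finite support. With $(e_n)$ the unit vectors of $c_0$, this gives
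\[
S(C_i)=\{z^*\in X^*:\ip{J_ie_n}{z^*}=0\text{ for all large }n\},
\]
which is a linear subspace. A functional in both subspaces vanishes at $v_n$ for all large $n$. Every tail of $(v_n)$ is dense in $B_X$, so this functional is zero.
\end{proof}

\begin{theorem}\label{th:c0}
Let $X$ be a separable Banach space containing an isomorphic copy of $c_0$. Then there is $f\in\F(X)$ such that
\[
\Bad(f,A,g)=X^*\qquad\text{for every admissible pair }(A,g).
\]
In particular, \eqref{eq:C5} fails for every admissible pair and every tilt.
\end{theorem}
\begin{proof}
Define $f$ by \eqref{eq:f}, with $L$ from \eqref{eq:L}, $D_k=C_1$ for $k\equiv1\pmod4$ and $D_k=C_2$ for $k\equiv3\pmod4$. Let $(A,g)$ be admissible, with $u_0$ and $d$ as in Definition~\ref{def:adm}, and let $x^*\in X^*$. Put $b^*=x^*-A^*u_0$ and $a^*=-A^*d$. As $a^*\neq0$, we have $t(a^*)>0$, and $a^*\notin S(C_i)$ for some $i\in\{1,2\}$.

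Since $S(C_i)$ is a linear subspace, it contains at most one point of the half-line $b^*+\R_+a^*$. There are arbitrarily large even $k$ with $D_{k+1}=C_i$, and $\|z_k^*\|\to\infty$. So $z_k^*\notin S(D_{k+1})$ for all large such $k$. By Proposition~\ref{prop:cross}, $f$ has a hidden kink in the direction $a^*$ at
\[
z_k^*=x^*-A^*(u_0+\tau_kd).
\]
Both $u=u_0+\tau_kd$ and $u+d$ belong to $\ran\partial g\subseteq\dom g^*$. Lemma~\ref{lem:kink} now gives $x^*\in\Bad(f,A,g)$.
\end{proof}

\begin{remark}
The function in Theorem~\ref{th:c0} can be made G\^ateaux differentiable. Add to $G$ the function $\sum_n2^{-n}\ip{v_n}{z^*}^2$, which is weak$^*$ lsc, strictly convex and differentiable, with derivative in $X$. This translates each $\partial G(z^*)$ by an element of $X$, so the hidden kinks are unchanged. The new $f$ still belongs to $\F(X)$, and it has a single subgradient at each point because its conjugate is strictly convex.
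\end{remark}

\section{Generic tilts and the Radon--Nikod\'ym property}\label{se5}

If a meager set of tilts may be discarded, one non-dentable set can replace $C_1$ and $C_2$. This rests on the theorem of Bourgain and Stegall, whose short proof we include.

\begin{lemma}\label{lem:BS}
Let $D\subseteq X$ be a nonempty separable bounded closed convex set that is not dentable. Then $S(D)$ is contained in a countable union of closed nowhere dense sets $\Gamma_j\subseteq X^*$, each invariant under multiplication by positive scalars.
\end{lemma}
\begin{proof}
Choose $\theta>0$ such that all slices of $D$ have diameter greater than $4\theta$. Let $(x_j)$ be dense in $D$, let $F_j=D\cap(x_j+\theta B_X)$, and put $\Gamma_j=\{z^*:\sigma_{F_j}(z^*)=\sigma_D(z^*)\}$. These sets are closed and invariant under positive scalars, and they cover $S(D)$.

Suppose that $z^*+rB_{X^*}\subseteq\Gamma_j$ for some $r>0$. For $x\in D$ and $e^*\in B_{X^*}$ we then have
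\[
\ip{x}{z^*+re^*}\leq\sigma_{F_j}(z^*+re^*)\leq\sigma_D(z^*)+r\ip{x_j}{e^*}+r\theta .
\]
If $\ip{x}{z^*}>\sigma_D(z^*)-r\theta$, it follows that $\|x-x_j\|\leq2\theta$. Thus $D$ has a slice of diameter at most $4\theta$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:generic}
In the construction of Section~\ref{se41}, let $D_k=D$ for all odd $k$, where $D\subseteq B_X$ is as in Lemma~\ref{lem:BS}. Let $t(a^*)>0$. Then, for a residual set of $b^*\in X^*$, the function $f$ has a hidden kink in the direction $a^*$ at some point of $b^*+\R_+a^*$.
\end{proposition}
\begin{proof}
Fix an even $k$ with $\rho_k(a^*)>0$. On the open set $U_k=\{b^*:\rho_k(b^*)<k+\frac12\}$, let $\pi_k(b^*)=b^*+\tau_k(b^*)a^*$ be the $k$-th crossing point. For $\tau\geq0$, the continuous expression $\rho_k(b^*+\tau a^*)-k-\frac12$ is negative when $\tau<\tau_k(b^*)$ and positive when $\tau>\tau_k(b^*)$. Hence $\tau_k$ and $\pi_k$ are continuous, and $\pi_k^{-1}(\Gamma_j)$ is relatively closed in $U_k$.

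This set has empty interior. Indeed, let $b^*\in U_k$ and choose $e_n^*\notin\Gamma_j$ converging to $\pi_k(b^*)$. After multiplying by positive scalars tending to $1$, we may assume that $\rho_k(e_n^*)=k+\frac12$. The points $b_n^*=e_n^*-\tau_k(b^*)a^*$ converge to $b^*$, so they eventually lie in $U_k$. By uniqueness of the crossing point, $\pi_k(b_n^*)=e_n^*\notin\Gamma_j$.

The union of the sets $\pi_k^{-1}(\Gamma_j)$ over all $j$ and all such $k$ is therefore meager. If $b^*$ lies outside it, no crossing point of $b^*+\R_+a^*$ belongs to $S(D)$, and Proposition~\ref{prop:cross} applies.
\end{proof}

\begin{theorem}\label{th:rnp}
A Banach space $X$ has the RNP if and only if $\Bad(f,A,\delta_{\{0\}})$ is meager for every $f\in\F(X)$ and every nonzero continuous linear $A:X\to\R$. If $X$ is separable and lacks the RNP, then there is $f\in\F(X)$ such that $\Bad(f,A,g)$ is residual for every admissible pair $(A,g)$.
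\end{theorem}
\begin{proof}
Suppose that $X$ lacks the RNP, and take $f$ as in Proposition~\ref{prop:generic}. Let $(A,g)$ be admissible, with $u_0$ and $d$ as in Definition~\ref{def:adm}, and assume that $t(A^*d)>0$. Apply Proposition~\ref{prop:generic} with $a^*=-A^*d$ and $b^*=x^*-A^*u_0$. For a residual set of $x^*$, there is a hidden kink in the direction $a^*$ at some point $x^*-A^*(u_0+\tau d)$ with $\tau\geq0$. By Lemma~\ref{lem:kink}, $\Bad(f,A,g)$ is residual.

If $X$ is separable, we take $L$ from \eqref{eq:L}, and the assumption $t(A^*d)>0$ holds for every admissible pair. In general, we take $L=[-v,v]$ for a unit vector $v$. The assumption then holds for $(A,\delta_{\{0\}})$ whenever $A\in X^*$ and $Av\neq0$, and a residual subset of $X^*$ is not meager.

Now suppose that $X$ has the RNP, and let $f\in\F(X)$, $0\neq A\in X^*$ and $g=\delta_{\{0\}}$. The value function
\[
p(y)=\inf\{f(x)-\ip{x}{x^*}:Ax=-y\}
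\]
is finite and convex on $\R$. Apply Theorem~\ref{th:collier} to the functions $f+\delta_{\{x:Ax=-q\}}$ with $q$ rational, whose conjugates are at most $f^*$. For a residual set of $x^*$, every minimizing sequence for $p(q)$ converges, for every rational $q$. We fix such an $x^*$ and show that $P=P(x^*)$ is e-convex.

Let $(y,r)\notin P$, so that $r\leq p(y)$, and take $u\in\partial p(y)$. Every $(y',r')\in P$ satisfies
\[
r'\geq p(y')\geq p(y)+u(y'-y)\geq r+u(y'-y).
\]
It suffices to show that the two ends cannot be equal, for then an open halfplane contains $P$ and misses $(y,r)$. If they are equal, then $r=p(y)$, $y'\neq y$, and $p$ is affine between $y$ and $y'$. Choose rationals $q,q'$ strictly between $y$ and $y'$ with $q=\lambda y+(1-\lambda)q'$ and $0<\lambda<1$. Let $x'$ be a minimizer for $p(q')$, and let $(x_n)$ be a minimizing sequence for $p(y)$. By convexity, $\lambda x_n+(1-\lambda)x'$ is a minimizing sequence for $p(q)$, so it converges. Hence $(x_n)$ converges to a minimizer for $p(y)$. This gives $(y,r)\in P$, a contradiction.
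\end{proof}

\begin{corollary}\label{cor:unc}
Let $X$ have an unconditional basis. There is $f\in\F(X)$ with $\Bad(f,A,g)=X^*$ for every admissible pair if and only if $X$ contains an isomorphic copy of $c_0$.
\end{corollary}
\begin{proof}
Sufficiency is Theorem~\ref{th:c0}. If $X$ contains no copy of $c_0$, its basis is boundedly complete \cite[Th.~1.c.10]{LT}. Then $X$ has the RNP \cite[Ch.~III]{DU}, and Theorem~\ref{th:rnp} excludes such an $f$.
\end{proof}

The positive statements in Theorems~\ref{th:refl} and~\ref{th:rnp} do not extend to objectives that are only e-convex, even in the plane.

\begin{example}
On $\R^2$, let $f(x)=x_1^2$ if $0<x_2<1$ and $f(x)=+\infty$ otherwise. This function is e-convex and supercoercive. Take $Ax=x_1+x_2$, $g=\delta_{\{0\}}$ and any tilt $x^*=(\alpha,\beta)$. Then
\[
P(x^*)=Q-\{\lambda(1,\beta):0<\lambda<1\},\qquad Q=\{(y,r):r\geq y^2+\alpha y\}.
\]
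Let $H$ be the tangent line of slope $\beta$ to the parabola, and let $\omega$ be its point of contact. The line $H$ meets $P(x^*)$ in an open segment with endpoint $\omega\notin P(x^*)$. Since $Q\subseteq\cl P(x^*)$, it is the only line through $\omega$ having $P(x^*)$ on one side. Hence $P(x^*)$ is not e-convex.
\end{example}

\section{Final remarks and open questions}\label{se6}

For objectives in $\F(X)$, passing from closedness to even convexity does not enlarge the class of separable spaces in which the projected epigraph is automatically well behaved: it remains the class of reflexive spaces. In separable spaces containing $c_0$, continuity and supercoercivity of the objective do not secure even convexity for a single admissible pair or tilt. By Proposition~\ref{prop:duality}, this happens although strong duality holds for all right-hand sides whenever $A$ is onto.

Some restrictions on $(A,g)$ in Theorem~\ref{th:c0} are unavoidable. If $g$ is a continuous affine function, then $P(x^*)$ is a halfspace. If $A=0$, then $P(x^*)$ is closed whenever $f-x^*$ attains its infimum. If nonreflexive spaces $Y$ were allowed, the identity of $X$ with $g=\delta_{\{0\}}$ would give a closed projected epigraph.

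We have not characterized the separable spaces in which the conclusion of Theorem~\ref{th:c0} holds. They include those containing $c_0$, and they all lack the RNP. The space $L_1[0,1]$, which lacks the RNP and contains no copy of $c_0$, is the natural case to decide next.

\end{document}
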